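# A Necessary and Sufficient Condition for the Classification of Probability Measures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Let $A$ be a set of laws on a Polish space $\Sigma$, and let $G$ be a prior on the space of laws. From i.i.d. samples one wishes to decide whether the unknown law is in $A$, making almost surely finitely many errors at every law in $A$ and at $G$-almost every law outside $A$. Zeitouni and Kulkarni gave a sufficient condition for compact $\Sigma$. We give a necessary and sufficient condition for every Polish $\Sigma$, every $G$, and every analytic (in particular, every Borel) set $A$. Metrize priors by the total variation distances between the sample distributions they induce. A rule exists if and only if some $F_\sigma$ set contains all priors carried by $A$ and no prior absolutely continuous with respect to the restriction of $G$ to $A^c$. When $G$ is carried by discrete laws, the condition reduces to one on individual laws. We also treat countably many classes, and stationary observations under ergodicity and mixing assumptions.

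**Abbreviated Title:** A Criterion for Classifying Measures.

**Keywords:** Hypothesis Testing, Discernibility, Mixtures, Analytic Sets.

**Mathematics Subject Classifications:** Primary: 62G10; Secondary: 62G20, 28A05.

## 1 Introduction

Samples from an unknown law $\mu$ arrive one at a time, and after each of them we must guess whether $\mu$ lies in a given set $A$. We ask when the guesses can be made to settle on the right answer. Three questions illustrate the problem.

1. Can one decide whether $\mu$ is singular or has a density?
2. Which properties of $\mu$ can be decided if false acceptance is tolerated on a null set of a Dirichlet process prior?
3. If the samples come from a Markov chain on a continuous state space, can one decide whether its order is one or two?

We use the criterion of Zeitouni and Kulkarni (1993). A probability measure $G$ on the space of laws is given. The number of errors must be almost surely finite for every $\mu\in A$ and for $G$-almost every $\mu\notin A$. This criterion goes back to Cover (1973), who used it to test whether a mean is rational. Kulkarni and Zeitouni (1991) treated uncountable sets of means, and Leshem (2026) has described the exceptional sets in Cover's problem. The main result of Zeitouni and Kulkarni (1993, Theorem 2) is that a rule exists on a compact sample space under the assumption A-1) recalled below.

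More is known about neighboring criteria. If null sets of exceptions are allowed on both sides, every Borel set can be tested, by an argument of Doob; see Kleijn (2016). If no exceptions are allowed, Dembo and Peres (1994) showed that separation by weak $F_\sigma$ sets suffices, and that it is necessary when each law has a density in some $L^p$, $p>1$. Boeken et al. (2026) showed that this condition is exact for tests with open decision regions. Conditions in finer topologies, or in terms of countable decompositions, appear in Le Cam and Schwartz (1960), Ermakov (2017) and Wu and Santhanam (2020). Ramdas (2026) characterizes tests of power one by the existence of countably many separating finite-sample statistics. At a fixed sample size, the Le Cam–Kraft theorem (Kraft, 1955) expresses testability of dominated hypotheses through distances between mixtures. Larsson, Ramdas and Ruf (2026) remove domination by passing to finitely additive measures.

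Here we replace A-1) by a condition A-2) that is necessary and sufficient whenever $A$ is analytic. It requires no compactness or domination, allows all Borel rules, and refers to neither tests nor finitely additive measures. We know of no earlier condition of this kind for the criterion above.

The decision rule is a variant of that of Zeitouni and Kulkarni. The main work is to extract from A-2) the countably many statistics that the rule needs. We remove from $A$ a part that can be classified, and show that what is left supports an alternating approximation between priors on $A$ and priors on $A^c$. The outline follows the covering theorems of Kechris, Louveau and Woodin (1987) and Solecki (1994). The ingredient specific to our problem is Lemma 2, which controls the parts of the sample distributions that are singular to the $G$-mixture.

Section 2 proves the characterization and answers question 2. Section 3 treats countably many sets and question 1. Section 4 treats dependent observations and question 3.

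We now fix the setting. Let $\Sigma$ be Polish, and give $\mathcal M=\mathcal M_1(\Sigma)$ the weak topology. The observations $x_1,x_2,\dots$ are i.i.d. with law $\mu$, and $\mu^n$ is the law of the first $n$ of them. A *prior* is a Borel probability measure on $\mathcal M$, and one prior $G$ is fixed. The problems are:

**P-1)** Decide whether $\mu\in A$ or $\mu\in A^c$.

**P-2)** Given $A_1,A_2,\dots$, find the first set, if any, that contains $\mu$.

The sets are assumed analytic. Thus each is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and analytic sets are universally measurable (Kechris, 1995). Put
$$G_0(E)=G(E\setminus A).$$
The assumption of Zeitouni and Kulkarni, with $d$ the Prohorov metric, is the following.

**A-1)** There are closed sets $B_m$ and open sets $C_m$ with $d(B_m,C_m^c)=\delta_m>0$, such that each $\mu\in A$ is in all but finitely many $B_m$, and $G_0$-almost every $\mu$ is in the $\delta_m$-dilation of $C_m$ for only finitely many $m$.

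Write $\|\cdot\|$ for the total variation norm, so that probability measures have norm one. For a finite measure $H$ on $\mathcal M$ let $P_H^n=\int\mu^n\,H(d\mu)$. For priors $H,H'$ let
$$\rho(H,H')=\sum_{n\ge1}2^{-n}\|P_H^n-P_{H'}^n\|.$$
By de Finetti's theorem, $\rho$ is a metric. Since taking marginals does not increase the norm,
$$\rho(H,H')\le\|P_H^n-P_{H'}^n\|+2^{1-n}\qquad\text{for every }n.\tag{1.1}$$
Our condition is:

**A-2)** There are $\rho$-closed sets of priors $\mathcal B_1,\mathcal B_2,\dots$ whose union contains every prior $H$ with $H(A)=1$ and contains no prior $H\ll G_0$.

Two simpler candidates fail. Covering $A$ by countably many weakly closed $G_0$-null sets is sufficient but not necessary (Proposition 1). Covering it by countably many $G_0$-null sets closed in total variation is necessary but not sufficient (Proposition 2).

## 2 Classification in $A$ versus $A^c$

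A *rule* is a sequence of Borel maps $\varphi_n:\Sigma^n\to\{0,1\}$, where $1$ stands for the decision '$A$'. It is *successful* if:

**(S.1)** for every $\mu\in A$, almost surely $\varphi_n=1$ for all large $n$;

**(S.2)** for $G_0$-almost every $\mu$, almost surely $\varphi_n=0$ for all large $n$.

**Definition** A *polynomial* is a function $p(\mu)=\mu^n(f)$, where $n\geq 1$ and $f$ is a bounded Borel function on $\Sigma^n$. An *envelope* is a set $\bigcap_{i\ge1}\{p_i\ge0\}$, where the $p_i$ are polynomials. A subset of $\mathcal M$ is *small* if it is covered by countably many $G_0$-null envelopes.

Envelopes are Borel sets and are closed in total variation. For $V\subset\mathcal M$, let $\gamma(V)$ be the infimum of $G_0(S)$ over envelopes $S\supset V$. Countable intersections of envelopes are envelopes, so the infimum is attained. We call a minimizer a *least envelope* of $V$. If $S$ is one and $p$ is a polynomial, then
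$$p\ge0\text{ on }V\quad\Longrightarrow\quad p\ge0\quad G_0\text{-a.e. on }S,\tag{2.1}$$
because $S\cap\{p\ge0\}$ is again an envelope containing $V$.

Let $T=\mathbb N^{\mathbb N}$. For a finite sequence $s$ of length $|s|$, let $T_s$ be the set of points of $T$ that begin with $s$. Given a continuous map $\pi:T\to\mathcal M$ and a finite measure $J$ on $T$, write $\pi J$ for the image measure and abbreviate $P^n_{\pi J}$ to $P_J^n$.

The first lemma approximates priors dominated by $G_0$ by priors on a given set.

**Lemma 1** Let $\pi:T\to\mathcal M$ be continuous, let $K\subset T$ be Borel, and let $S$ be a least envelope of $\pi(K)$. Let $G'\ll G_0$ be a prior carried by $S$. Then for every $n$ there is a probability measure $J_n$ carried by $K$ with $\|P^n_{J_n}-P^n_{G'}\|\le1/n$. In particular, $\rho(\pi J_n,G')\to0$.

**Proof** Since $G_0(S)>0$, the set $K$ is nonempty. For a bounded Borel function $f$ on $\Sigma^n$, put $c=\inf_{t\in K}\pi(t)^n(f)$. Applying (2.1) to $\mu^n(f-c)$ gives $P^n_{G'}(f)\ge c$. The minimax lemma in the Appendix now supplies $J_n$. The last assertion follows from (1.1). □

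We also need approximation in the opposite direction. Let $\lambda_n=P^n_{G_0}$, and note that $G'\ll G_0$ implies $P^n_{G'}\ll\lambda_n$. Denote by $\sigma_n(J)$ the mass of the part of $P_J^n$ that is singular to $\lambda_n$. The next lemma shows that, once a small set has been removed, this singular part is the only obstacle.

**Lemma 2** Suppose that $A=\pi(T)$, with $\pi$ continuous, and that $A$ is not small. There are a Borel set $K\subset T$ and least envelopes $S_s$ of $\pi(K\cap T_s)$, with $G_0(S_\emptyset)>0$, such that the following holds. Let $\Gamma_s$ be the cone of finite nonnegative measures $G'\ll G_0$ carried by $S_s$. Then for all $s$, all $n$, and every finite nonnegative measure $J$ carried by $K\cap T_s$,
$$\inf_{G'\in\Gamma_s}\|P_J^n-P_{G'}^n\|\le2\sigma_n(J).\tag{2.2}$$

**Proof** Let $\mathcal K$ be the family of Borel sets $K\subset T$ for which $\pi(T\setminus K)$ is small. It contains $T$ and is closed under countable intersections. For each $s$, take a sequence in $\mathcal K$ along which $\gamma(\pi(K\cap T_s))$ tends to its infimum. Let $K_0$ be the intersection of all the sets in all these sequences. Then $K_0\in\mathcal K$, and since $\gamma$ is monotone, $K_0$ attains all the infima at once. Let $S_s$ be a least envelope of $\pi(K_0\cap T_s)$.

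Define
$$F_{s,n}=\{f:\Sigma^n\to[-1,1]\text{ Borel}:\ \mu^n(f)\le0\text{ for }G_0\text{-a.e. }\mu\in S_s\}.$$
As $L^1(\lambda_n)$ is separable, there is a countable set $D_{s,n}\subset F_{s,n}$ that is dense in $F_{s,n}$ for the $L^1(\lambda_n)$ distance. Obtain $K$ from $K_0$ by deleting the countably many Borel sets
$$\{t\in K_0\cap T_s:\ \pi(t)^n(f)>0\},\qquad f\in D_{s,n},$$
for all $s$ and $n$. The image of such a set is covered by the envelopes $S_s\cap\{\mu^n(f)\ge1/j\}$, $j\ge1$, which are $G_0$-null. Hence $K\in\mathcal K$. By the minimality of $K_0$, each $S_s$ is also a least envelope of $\pi(K\cap T_s)$. Moreover $G_0(S_\emptyset)>0$, since otherwise $A\subset S_\emptyset\cup\pi(T\setminus K)$ would be small.

Let $J$ be carried by $K\cap T_s$. Write $P^n_J=Q+R$ with $Q\ll\lambda_n$ and $R\perp\lambda_n$. For $f\in D_{s,n}$, the construction gives $P^n_J(f)\le0$, and therefore
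$$Q(f)\le\|R\|=\sigma_n(J).$$
Every member of $F_{s,n}$ is a $\lambda_n$-a.e. limit of members of $D_{s,n}$. By dominated convergence, the inequality extends to all of $F_{s,n}$.

Regard $C=\{P^n_{G'}:G'\in\Gamma_s\}$ as a convex cone in $L^1(\lambda_n)$. The Hahn–Banach theorem gives
$$\operatorname{dist}(Q,C)=\sup\{Q(f):\ \|f\|_{L^\infty(\lambda_n)}\le1,\ P^n_{G'}(f)\le0\text{ for all }G'\in\Gamma_s\}.$$
Each $f$ on the right has a Borel version with values in $[-1,1]$. This version is in $F_{s,n}$, as one sees by taking for $G'$ the restriction of $G_0$ to $S_s\cap\{\mu^n(f)>0\}$. Thus $\operatorname{dist}(Q,C)\le\sigma_n(J)$, and adding $\|R\|$ gives (2.2). □

We now combine the two approximations, keeping track of the masses of the cylinders $T_s$. This will keep a limit of priors from leaving $A$.

**Lemma 3** In the setting of Lemma 2, let $J$ be a probability measure carried by $K$. Let $k,n\ge1$, and suppose that $\sigma_n(J)<\eta\le1/2$. There are a prior $G'\ll G_0$ and probability measures $J_1,J_2,\dots$ carried by $K$ such that $\rho(\pi J_i,G')\to0$ and
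$$\|P^n_{G'}-P^n_J\|<4\eta,\qquad\sum_{|s|=k}|J_i(T_s)-J(T_s)|<4\eta\quad\text{for all }i.$$

**Proof** All sums are over $|s|=k$. Let $J|_s$ be the restriction of $J$ to $T_s$. Singular parts of nonnegative measures add, so $\sum\sigma_n(J|_s)=\sigma_n(J)<\eta$. By (2.2), we can choose $G_s\in\Gamma_s$ with $\sum\|P^n_{G_s}-P^n_{J|_s}\|<2\eta$.

The total mass $c=\sum\|G_s\|$ satisfies $|c-1|<2\eta$, so $c>0$. Replace each $G_s$ by $G_s/c$. This increases the sum of distances by at most $|1-c|$, so now
$$\sum\|G_s\|=1,\qquad\sum\|P^n_{G_s}-P^n_{J|_s}\|<4\eta.\tag{2.3}$$
Put $G'=\sum G_s$. The first required inequality follows from (2.3).

For each $s$ with $G_s\ne0$, Lemma 1 gives a measure $J_{i,s}$ carried by $K\cap T_s$, of mass $\|G_s\|$, with $\|P^i_{J_{i,s}}-P^i_{G_s}\|\le\|G_s\|/i$. Let $J_i=\sum J_{i,s}$. Then $\|P^i_{J_i}-P^i_{G'}\|\le1/i$, so $\rho(\pi J_i,G')\to0$. Finally $J_i(T_s)=\|G_s\|$, and comparing total masses in (2.3) gives the second inequality. □

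We next describe the rule for a small set $A$. Let $A\subset\bigcup_kE_k$, where $E_k=\bigcap_i\{p_{k,i}\ge0\}$ and $G_0(E_k)=0$. For fixed $m$, the sets
$$C_{m,\ell}=\bigcup_{k\le m}\ \bigcap_{i\le\ell}\{p_{k,i}\ge-2/\ell\}$$
decrease to $\bigcup_{k\le m}E_k$ as $\ell\to\infty$. Choose $\ell(m)$ with $G_0(C_{m,\ell(m)})\le2^{-m}$.

Following Zeitouni and Kulkarni, cut the data into consecutive blocks $X^m$ of lengths $\alpha(m)$. Estimate a polynomial $p(\mu)=\mu^n(f)$ by the average $\hat p^{\,m}$ of $f$ over all windows of $n$ consecutive observations in $X^m$. This estimate is unbiased, and its variance tends to zero uniformly in $\mu$ as the block length grows. Let $\Delta_m$ be the event that
$$|\hat p^{\,m}_{k,i}-p_{k,i}(\mu)|>1/\ell(m)\quad\text{for some }k\le m,\ i\le\ell(m).$$
By Chebyshev's inequality, we can choose $\alpha(m)$ so that
$$\operatorname{Prob}_\mu(\Delta_m)\le2^{-m}\quad\text{for all }\mu.\tag{2.4}$$

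**Decision Rule** When block $m$ is complete, decide '$A$' if there is a $k\le m$ such that $\hat p^{\,m}_{k,i}\ge-1/\ell(m)$ for all $i\le\ell(m)$. Otherwise decide '$A^c$'. Keep this decision until the next block is complete.

Our main result is the following.

**Theorem 1** Let $\Sigma$ be Polish, let $G$ be any prior, and let $A\subset\mathcal M_1(\Sigma)$ be analytic. For i.i.d. observations the following are equivalent.

(a) A successful rule exists.

(b) Condition A-2) holds.

(c) The set $A$ is small.

When they hold, the decision rule above is successful.

**Proof** *(a) implies (b).* Let
$$\mathcal B_m=\{H:\ P^n_H(\varphi_n)\ge1/2\text{ for all }n\ge m\}.$$
These sets are $\rho$-closed. By dominated convergence, $P^n_H(\varphi_n)$ tends to $1$ if $H(A)=1$, and to $0$ if $H\ll G_0$.

*(c) implies (a).* By (2.4) and the Borel–Cantelli lemma, almost surely only finitely many $\Delta_m$ occur. Suppose that $\Delta_m$ does not occur. Then the rule decides '$A$' if $\mu\in E_k$ for some $k\le m$, which proves (S.1). It decides '$A^c$' if $\mu\notin C_{m,\ell(m)}$. Since $G_0$-almost every $\mu$ belongs to only finitely many $C_{m,\ell(m)}$, this proves (S.2).

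*(b) implies (c).* Suppose that $A$ is not small. Write $A=\pi(T)$ with $\pi$ continuous, and take $K$ and $S_s$ from Lemma 2. Let $\mathcal B_1,\mathcal B_2,\dots$ be any $\rho$-closed sets containing no prior absolutely continuous with respect to $G_0$. We construct a prior carried by $A$ that is in none of them.

We define priors $G^{(k)}\ll G_0$ inductively. Each comes with an *approximating sequence*: a sequence of probability measures carried by $K$ whose images under $\pi$ converge to $G^{(k)}$ in $\rho$. Let $G^{(1)}$ be the normalized restriction of $G_0$ to $S_\emptyset$. Lemma 1 gives its approximating sequence. Put $\epsilon_0=1$.

Suppose that $G^{(k)}$ has been defined. It is outside the closed set $\mathcal B_k$, so we can choose $0<\epsilon_k\le\epsilon_{k-1}/2$ such that
$$\rho(H,G^{(k)})\le2\epsilon_k\quad\Longrightarrow\quad H\notin\mathcal B_k.\tag{2.5}$$
Put $\eta=\epsilon_k/10$, and choose $n$ with $2^{1-n}\le\epsilon_k/2$. From the approximating sequence of $G^{(k)}$, select a member $J^{(k)}$ with
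$$\|P^n_{J^{(k)}}-P^n_{G^{(k)}}\|<\eta.$$
Since $P^n_{G^{(k)}}\ll\lambda_n$, we have $\sigma_n(J^{(k)})<\eta$. Apply Lemma 3 to $J^{(k)}$, with these $k,n,\eta$, to obtain $G^{(k+1)}$ and its approximating sequence.

By (1.1) and Lemma 3, the construction satisfies
$$\rho(\pi J^{(k)},G^{(k)})\le\epsilon_k,\qquad\rho(G^{(k+1)},G^{(k)})\le5\eta+\epsilon_k/2=\epsilon_k,\tag{2.6}$$
$$\sum_{|s|=k}|J^{(k+1)}(T_s)-J^{(k)}(T_s)|\le\epsilon_k.\tag{2.7}$$

For each $j$, (2.7) shows that the probability vectors $(J^{(k)}(T_s))_{|s|=j}$ form a Cauchy sequence in $\ell^1$. Their limits are consistent probability vectors, and so define a probability measure $J$ on $T$. Every open subset of $T$ is a countable disjoint union of cylinders. Hence $J^{(k)}\to J$ weakly, by Fatou's lemma and the portmanteau theorem. Let $H=\pi J$. Since $\pi(T)=A$, we have $H(A)=1$.

Fix $n$. The map $t\mapsto\pi(t)^n$ is continuous, so $P^n_{J^{(k)}}\to P^n_H$ weakly. By (2.6), the sequences $P^n_{G^{(k)}}$ and $P^n_{J^{(k)}}$ converge in norm to a common limit, which must therefore be $P^n_H$. It follows that $\rho(G^{(k)},H)\to0$, and then that
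$$\rho(G^{(k)},H)\le\sum_{j\ge k}\epsilon_j\le2\epsilon_k.$$
By (2.5), $H$ belongs to no $\mathcal B_k$. Thus A-2) fails. □

**Remark** The equivalence of (a) and (c) is the elementary part of the theorem, and is in the spirit of Le Cam and Schwartz (1960) and Ramdas (2026). It holds for every $G$-measurable $A$, because a successful rule gives the null envelopes $\bigcap_{n\ge m}\{\mu^n(\varphi_n)\ge1/2\}$.

The implication from (b) to (c) is the substantial part. Under the continuum hypothesis it fails without analyticity. Take $\Sigma=\{0,1\}$, let $G$ be Lebesgue measure on $\mathcal M=[0,1]$, and let $A$ be a Luzin set, which is universally null and not meager. Priors carried by $A$ are atomic, so A-2) holds with $\mathcal B_m$ the set of priors having an atom of mass at least $1/m$. Null envelopes are here closed and nowhere dense, so $A$ is not small.

Theorem 1 can give a rule in cases where no statistic is in view. In the next statement, both the sample size and the null set that exhibits the singularity may depend on $H$.

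**Corollary 1** Let $A$ be analytic. Suppose that for each prior $H$ carried by $A$ there is an $n$ with $P^n_H\not\ll P^n_{G_0}$. Then a successful rule exists.

**Proof** The priors with $P_H^n\ll\lambda_n$ for all $n$ form a $\rho$-closed set that contains every prior $H\ll G_0$. Its complement is open, hence $F_\sigma$, and witnesses A-2). □

We now compare Theorem 1 with the theorem of Zeitouni and Kulkarni.

**Proposition 1** Under A-1), the set $A$ is covered by countably many weakly closed $G_0$-null sets, and every set so covered is small. On the other hand, suppose that $\Sigma$ has no isolated points and that $G$ charges every nonempty open set. Then there is a $G_\delta$ set $A$ that has a successful rule but no such cover.

**Proof** Under A-1), the sets $\bigcap_{j\ge m}B_j$ are closed and $G_0$-null, and they cover $A$. Every weakly open set is a countable union of sets
$$\Big\{\mu:\ \sum_{j\le r}(\mu(g_j)-c_j)^2<c\Big\},\qquad g_j\in C_b(\Sigma).$$
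The sum is a polynomial. Hence every weakly closed set is an envelope, which proves the first assertion.

For the second, every nonempty open subset of $\Sigma$ is uncountable, so some countable dense set is $P^1_G$-null. Enclose it in a $P_G^1$-null $G_\delta$ set $U$, and let $A=\{\mu:\mu(U)=1\}$. This is a $G$-null envelope, so it has a successful rule and $G_0=G$. It is also a dense $G_\delta$ subset of $\mathcal M$. Closed $G$-null sets are nowhere dense, so by Baire's theorem countably many of them cannot cover $A$. □

For priors on discrete laws, such as the Dirichlet process, the criterion can be stated without mixtures. The laws in $A$ need not be discrete.

**Theorem 2** Let $A$ be analytic, and suppose that $G$-almost every $\mu$ is purely atomic. A successful rule exists if and only if $A$ is covered by countably many $G_0$-null Borel sets that are closed in total variation.

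**Proof** Necessity follows from Theorem 1(c). For sufficiency, let $B$ be a nonempty $G_0$-null Borel set that is closed in total variation. It is enough to show that $\gamma(B)=0$.

Suppose not, and let $G'$ be the normalized restriction of $G_0$ to a least envelope of $B$. Apply Lemma 1 to a continuous map of $T$ onto $B$. It gives priors $H_n$ carried by $B$ with $\|P^n_{H_n}-P^n_{G'}\|\le1/n$.

Draw $\mu$ from $G'$. For each $n$, draw a sample of size $n$ from $\mu$ and couple it maximally with a sample of law $P^n_{H_n}$. Then draw $\nu_n$ from the posterior of $H_n$ given the second sample. Thus $\nu_n\in B$, the second sample is conditionally i.i.d. from $\nu_n$, and the two samples agree with probability at least $1-1/n$.

For a finite signed measure $\theta$, let $|\theta|_2=(\sum_x\theta(\{x\})^2)^{1/2}$. This is a seminorm, and its square is the mass that $\theta\otimes\theta$ gives to the diagonal. If $\hat\nu$ is the empirical measure of $n$ samples from any law $\nu$, expanding the square gives
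$$E|\hat\nu-\nu|_2^2=(1-|\nu|_2^2)/n\le1/n.$$
Hence $|\nu_n-\mu|_2\to0$ in probability, and almost surely along a subsequence. Since $\mu$ is purely atomic, along that subsequence
$$\|\nu_n-\mu\|=2\sum_x\big(\mu(\{x\})-\nu_n(\{x\})\big)_+\to0$$
by dominated convergence. So $\mu\in B$ almost surely, which contradicts $G'(B)=0$. □

## 3 Classification Among Countably Many Sets

We turn to P-2). Let $\iota(\mu)=\min\{i:\mu\in A_i\}$, with $\min\emptyset=\infty$. Call a sequence of Borel estimates $\iota_n(x_1,\dots,x_n)\in\mathbb N\cup\{\infty\}$ *successful* if it has two properties:

- for every $\mu$, almost surely $\iota_n\le\iota(\mu)$ for all large $n$;
- for $G$-almost every $\mu$, almost surely $\iota_n=\iota(\mu)$ for all large $n$.

When A-2) is applied to a set below, $G_0$ means the restriction of $G$ to the complement of that set.

**Theorem 3** Let $A_1,A_2,\dots$ be analytic. Successful estimates exist if and only if each $U_i=A_1\cup\dots\cup A_i$ satisfies A-2). In particular, they exist if each $A_i$ satisfies A-2).

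**Proof** If the estimates are successful, then $\mathbf 1\{\iota_n\le i\}$ is a successful rule for $U_i$, and Theorem 1 applies.

For the converse, note that $G(E\setminus\bigcup_jA_j)\le G(E\setminus A_i)$ for every envelope $E$. So by Theorem 1(c), the analytic sets satisfying A-2) are closed under countable unions. This gives the last assertion of the theorem. It also shows that $U_\infty=\bigcup_iU_i$ has a successful rule if every $U_i$ does.

Run the rules for $U_\infty,U_1,U_2,\dots$ on the same data. Let $\iota_n=\infty$ if the rule for $U_\infty$ rejects. Otherwise let $\iota_n$ be the least $i\le n$ whose rule accepts, or $\infty$ if there is none. If $\iota(\mu)=i<\infty$, the rules for $U_i$ and $U_\infty$ eventually accept, so eventually $\iota_n\le i$. Outside a countable union of $G$-null sets, each of the rules is eventually correct, and then $\iota_n=\iota(\mu)$ eventually. □

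We end this section with a question that precedes density estimation: can singular laws be recognized? Let $\Sigma=\{0,1\}^{\mathbb N}$ and let $\lambda$ be the law of fair coin tossing. Under binary expansion, $\lambda$ corresponds to Lebesgue measure on $[0,1]$.

**Proposition 2** Suppose that $G$ is carried by $\{\mu:\mu\ll\lambda\}$ and charges every total variation ball centered in this set. Then $A=\{\mu:\mu\perp\lambda\}$ has no successful rule, although it is Borel, $G$-null, and closed in total variation.

**Proof** The continuous functions
$$h_k(\mu)=\sum_{w\in\{0,1\}^k}(2^{-k}\mu[w])^{1/2},$$
where $[w]$ is the cylinder of $w$, decrease to the Hellinger affinity $h(\mu)$ of $\mu$ and $\lambda$. Thus $A=\{h=0\}$ is Borel. It is clearly $G$-null and closed in total variation.

The metric $\rho$ is complete. Indeed, the norm limits of the sample distributions along a Cauchy sequence are consistent and exchangeable, so they come from a prior by de Finetti's theorem. Let $Z$ be the $\rho$-closure of the priors $H\ll G$. Let $\mathcal F$ consist of the finitely supported priors on laws whose densities depend on finitely many coordinates. Since $\|\mu^n-\nu^n\|\le n\|\mu-\nu\|$, the assumptions on $G$ show that $\mathcal F$ is a dense subset of $Z$.

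By the Weierstrass theorem, $h_k$ is a uniform limit of polynomials, so $H\mapsto\int h_k\,dH$ is $\rho$-continuous. Hence the sets $O_j=\{H\in Z:\int h\,dH<1/j\}$ are open in $Z$.

We show that they are dense, using the familiar perturbation by random signs (compare Le Cam, 1973). Let the density of $\mu$ depend on the first $k$ coordinates. For $\xi\in\{-1,1\}^L$ and $a=L^{-1/3}$, obtain $\mu_\xi$ from $\mu$ by changing the mean of the independent bit $k+i$ to $(1+a\xi_i)/2$, for $i\le L$. As $L\to\infty$,
$$h(\mu_\xi)\le\Big(\frac{\sqrt{1+a}+\sqrt{1-a}}2\Big)^L\le e^{-La^2/8}\to0.$$
For fixed $n$, the density of $2^{-L}\sum_\xi\mu_\xi^n$ with respect to $\mu^n$ has second moment
$$\Big(\frac{(1+a^2)^n+(1-a^2)^n}2\Big)^L\le e^{Ln^2a^4/2}\to1.$$
So the uniform prior on the $\mu_\xi$, which belongs to $\mathcal F$, converges to $\delta_\mu$ in $\rho$. Taking convex combinations shows that each $O_j$ is dense in $Z$.

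The priors in $Z$ carried by $A$ therefore form a dense $G_\delta$ subset of $Z$. If closed sets $\mathcal B_m$ cover them, then by Baire's theorem some $\mathcal B_m\cap Z$ has interior in $Z$. That set contains a prior $H\ll G=G_0$, so A-2) fails. □

Thus the assumption on $G$ in Theorem 2 cannot be omitted.

## 4 Applications to Dependent Observations and Markov Order

In this section, $\mathcal M$ is the Polish space of stationary laws on $\Sigma^{\mathbb N}$, and $\mu^n$ is the marginal of the first $n$ coordinates. Priors, $P_H^n$, envelopes, success and A-2) are defined by the same formulas. The function $\rho$ is now a pseudometric. The strong mixing coefficients of $\mu$ are
$$a_\mu(j)=\sup|\mu(E\cap F)-\mu(E)\mu(F)|,$$
where the supremum is over all $k$, all events $E$ determined by $x_1,\dots,x_k$, and all events $F$ determined by $x_{k+j},x_{k+j+1},\dots$.

**Theorem 4** Let $G$ be carried by the ergodic laws. Let $A$ be analytic, and suppose that $A=\bigcup_rA^{(r)}$, where $\sup_{\mu\in A^{(r)}}a_\mu(j)\to0$ as $j\to\infty$ for each $r$. Then statements (a), (b) and (c) of Theorem 1 are equivalent.

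The assumption on $A$ holds, for example, if each member has exponentially decaying mixing coefficients, with constants that may depend on the member. No mixing is required outside $A$.

**Proof** The proofs that (a) implies (b) and that (b) implies (c), including Lemmas 1–3, use only two facts about the laws $\mu^n$. They are consistent under taking marginals, and they depend continuously on $\mu$. Both facts still hold.

In the proof that (c) implies (a), only (2.4) must be replaced. If $U,V$ are bounded functions of stretches of the process separated by $j$, then $|\operatorname{Cov}(U,V)|\le4a_\mu(j)\|U\|_\infty\|V\|_\infty$. So the variance of each window average tends to zero uniformly on every $A^{(r)}$. For $G$-almost every $\mu$, the window averages converge to their means by the ergodic theorem. We can therefore choose $\alpha(m)$ so that
$$\operatorname{Prob}_\mu(\Delta_m)\le2^{-m}\quad\text{on }\bigcup_{r\le m}A^{(r)},\qquad\int\operatorname{Prob}_\mu(\Delta_m)\,G(d\mu)\le2^{-m}.$$
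Then $\sum_m\operatorname{Prob}_\mu(\Delta_m)<\infty$ for every $\mu\in A$ and for $G$-almost every $\mu$. This is all that the argument needs. □

Condition A-2) can fail for the order of a Markov chain. Our example hides a variable in the fine structure of the state. This device is known from conditional independence testing; see Shah and Peters (2020), and the related impossibility results of Boeken et al. (2026) and Sutherland (2026).

**Proposition 3** Let $\Sigma=\{-1,1\}\times[0,1]\times\{-1,1\}$. There is a compact family of stationary $2$-dependent Markov chains of order at most two, with transition densities bounded above and away from zero, and a prior $G$ on this family, for which the set $A$ of members of order at most one has no successful rule.

**Proof** Let $W$ be the unit ball of $L^\infty[0,1]$ with the weak-* topology, a compact metrizable space. For $w\in W$, let the triples $(u_{i-1},z_i,v_{i+1})$, $i\in\mathbb Z$, be i.i.d. with density
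$$q_w(u,z,v)=1+\tfrac12w(z)(u+v)+\tfrac14uv\ \in\ [\tfrac14,\tfrac94]$$
with respect to the uniform law. Let $\mu_w$ be the law of the $2$-dependent process $x_i=(u_i,z_i,v_i)$.

Given the past up to time $i$, the three components of $x_{i+1}$ are independent. The law of $u_{i+1}$ does not depend on the past, that of $z_{i+1}$ depends only on $u_i$, and that of $v_{i+1}$ depends only on $(u_{i-1},z_i)$. So the order is at most two, and the bounds on $q_w$ give bounds on the transition densities.

The order is at most one exactly when $u$ and $v$ are conditionally independent given $z$ under $q_w$. Their conditional covariance is $(1-w(z)^2)/4$. Hence $A=\{\mu_w:w\in W_1\}$, where
$$W_1=\{w:|w|=1\text{ a.e.}\}=\bigcap_j\Big\{w:\int w^2>1-1/j\Big\}.$$
This is a $G_\delta$ set, by weak lower semicontinuity of the $L^2$ norm. It is dense, because rapidly oscillating signs approximate any $w\in W$. Its complement is also dense. Let $G$ be the image of a measure that puts an atom at each point of a countable dense subset of $W\setminus W_1$.

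For a bounded Borel $f$, the function $w\mapsto\mu_w^n(f)$ is a finite sum of terms
$$\int g(z_1,\dots,z_r)\,w(z_1)\cdots w(z_r)\,dz$$
with $g$ bounded. Such a term is continuous in $w$ when $g$ is a product of functions of one variable, and hence for all $g$ by $L^1$ approximation. It follows that the family is compact, that $A$ is analytic, and that envelopes have closed preimages in $W$.

If countably many envelopes cover $A$, Baire's theorem shows that one of their preimages has interior. That envelope has positive $G_0$-measure. So $A$ is not small, and by Theorem 4 both A-2) and the existence of a successful rule fail. □

In particular, no estimate of the order is strongly consistent for all ergodic chains on this compact space. The assertion to the contrary in Section 4 of the 1993 report of Zeitouni and Kulkarni therefore needs further assumptions. Its proof takes the chains of a given order to form a weakly closed set, and the example shows that they need not.

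## Appendix

We prove the minimax statement used in Lemma 1. It is a form of the Le Cam–Kraft duality, and we claim no novelty for it. The proof is Choquet's capacitability argument (see Kechris, 1995, Section 30). Ambrosio, Di Marino and Savaré (2015) use the same idea for the modulus of a family of measures.

**Lemma** Let $Y$ be Polish, let $t\mapsto\nu_t$ be continuous from $T=\mathbb N^{\mathbb N}$ to $\mathcal M_1(Y)$, and let $K\subset T$ be a nonempty Borel set. Suppose that $Q\in\mathcal M_1(Y)$ satisfies $Q(f)\ge\inf_{t\in K}\nu_t(f)$ for every bounded Borel $f$. Then $Q$ is a total variation limit of mixtures $\nu_J=\int\nu_t\,J(dt)$, where $J$ is a probability measure carried by $K$.

**Proof** Since $K$ is a continuous image of $T$, we may assume that $K=T$. Suppose that $\|\nu_J-Q\|\ge4\delta>0$ for all $J$. Call $E\subset T$ *separated* if some Borel $f:Y\to[0,1]$ satisfies $\nu_t(f)\ge Q(f)+\delta$ for all $t\in E$. By hypothesis, $T$ is not separated.

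First, every nonempty compact set $L\subset T$ has a separated open neighborhood. Consider $\nu_J(f)-Q(f)$ for $J$ in the compact convex set $\mathcal M_1(L)$ and continuous $f:Y\to[0,1]$. It is affine and continuous in each variable. The minimax theorem of Sion (1958) gives
$$\sup_f\min_J\,[\nu_J(f)-Q(f)]=\min_J\tfrac12\|\nu_J-Q\|\ge2\delta.$$
So for some continuous $f$, the open set $\{t:\nu_t(f)>Q(f)+\delta\}$ contains $L$.

Second, the union of an increasing sequence of separated sets $E_j$ is separated. Let $f_j$ be a witness for $E_j$. By weak compactness in $L^2(Q)$ and Mazur's lemma, there are convex combinations $g_j$ of $f_j,f_{j+1},\dots$ that converge $Q$-almost everywhere. Define $f=\limsup_jg_j$ at every point of $Y$. If $t\in\bigcup_jE_j$, then $\nu_t(g_j)\ge Q(g_j)+\delta$ for all large $j$. Fatou's lemma, applied to $1-g_j$, gives
$$\nu_t(f)\ge\limsup_j\nu_t(g_j)\ge Q(f)+\delta.$$

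By the second fact, we can choose integers $b_1,b_2,\dots$ successively so that none of the sets $L_k=\{t:t_i\le b_i\text{ for }i\le k\}$ is separated. Their intersection $L$ is nonempty and compact, so it has a separated open neighborhood $O$. Some $L_k$ is contained in $O$. Otherwise there would be points of $L_k\setminus O$ for all $k$, and a diagonal subsequence of them would converge to a point of $L\setminus O$. This $L_k$ is then separated, a contradiction. □
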